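\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\MPS}{\mathrm{MPS}}
\newcommand{\Est}{\mathsf{Est}}
\newcommand{\wh}{\widehat}

\title{\LARGE \bf Robust Tomography of Tensor Train States in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pure quantum state of $N$ qudits with tensor train (TT) ranks at most $r$, also called a matrix product state, is described by a number of parameters linear in $N$. We study its recovery from single-copy measurements when an adversary may replace any fraction $p_s$ of the outcomes. Known efficient methods accumulate error along the train, while known robust methods have cost exponential in $N$. We give an adaptive algorithm whose number of copies and running time are polynomial in $N$, $r$ and the local dimension. It returns a state with TT ranks below $2r$ and infidelity $O(p_s\sqrt r\log(2r))$, up to any inverse polynomial additive term. This error is independent of $N$ and of the local dimension, and neither an initialization nor a bound on the condition number is needed. The algorithm tests all cuts of the train on each copy, so that one outlier can mislead at most two cuts. It also recovers matrix product density operators in Frobenius norm, again with error independent of $N$. We then show that the rate $p_s\sqrt r$ is optimal up to logarithmic factors among learners whose measurements have polynomially many outcomes, and that statistical query learners with arbitrary single-copy measurements cannot improve on it. Exhaustive search attains $O(p_s^2\log^2(2/p_s))$ from polynomially many copies. Thus a constant fraction of outliers can be tolerated in principle, whereas these learners break down at a fraction of about $1/\sqrt r$.
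\end{abstract}

\section{Introduction}

Tensors of very high order arise naturally in quantum state tomography. A system of $N$ qudits of dimension $d$ is described by a density matrix $\rho$ on $(\CC^d)^{\otimes N}$. A measurement is a finite family of positive semidefinite matrices $\{A_j\}$ summing to the identity (a POVM), and it returns the outcome $j$ with probability $\tr(A_j\rho)$. If the measurement is repeated and a fraction $p_s$ of the recorded outcomes are outliers, the vector of empirical frequencies is
\begin{equation}\label{eq:model}
y=\mathcal A(\rho)+s+\text{sampling error},\qquad \mathcal A(\rho)_j=\tr(A_j\rho),\qquad \|s\|_1\le 2p_s .
\end{equation}
Faulty preparation, faulty readout and deliberate tampering all produce such outliers.

Recovering an unstructured $\rho$ takes exponentially many copies, so one imposes a tensor train (TT) model \cite{Oseledets}. A vector $\psi\in(\CC^d)^{\otimes N}$ has TT ranks at most $r$ if
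\[
\psi(s_1,\dots,s_N)=X_1(s_1)X_2(s_2)\cdots X_N(s_N),\qquad X_k(s_k)\in\CC^{r_{k-1}\times r_k},\quad r_0=r_N=1,\quad r_k\le r .
\]
Unit vectors of this form are the matrix product states \cite{Schollwock}; we denote their set by $\MPS_r$. A density matrix is a matrix product operator (MPO) of rank $r$ if it has TT ranks at most $r$ as an element of $(\CC^{d\times d})^{\otimes N}$.

Qin and Zhu \cite{QinZhu} began the theoretical study of TT recovery with outliers, with tomography of hundreds of qubits as a motivating application. They analyze an $\ell_1$ loss for dense Gaussian linear measurements and outlier fractions up to one half. Each such measurement has $d^N$ entries, however, and a quantum experiment supplies random outcomes rather than exact linear functionals. Their work therefore leads to the following question. \emph{Can a TT state be recovered in time polynomial in $N$ when a fraction of the measurement outcomes that does not shrink with $N$ is arbitrarily corrupted?}

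\paragraph{Our goals and main results}
We use the adversarial model of \cite{ABCL}, extended to adaptive measurements. The learner is given $p_s\in[0,1/2)$ and a predetermined number $m$ of copies of $\rho$. It measures the copies individually, in batches. The POVMs of a batch may depend on earlier reported outcomes and on fresh randomness. The adversary knows $\rho$ and sees all POVMs and true outcomes up to and including the current batch. It then decides what is reported for that batch. Its only constraint is to alter at most $p_sm$ outcomes in the whole experiment. Running time counts arithmetic operations and two-qubit gates.

The standard efficient method \cite{Cramer,LLP} learns one TT factor after another, each from its own batch. Once $p_s\ge1/N$, the adversary can overwrite an entire batch. Even if it is confined to a fraction $p_s$ of each batch, it can rotate every factor of a product state by an angle of order $p_s$, leaving a fidelity of $e^{-\Omega(Np_s^2)}$. Making each step robust is therefore not enough.

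Our first result removes this accumulation. Suppose $\psi^\dagger\rho\psi\ge1-\zeta$ for some $\psi\in\MPS_r$. With $\poly(N,d,r,1/\epsilon)$ copies and time, we find $\wh\psi\in\MPS_{2r-1}$ such that
\begin{equation}\label{eq:main}
1-|\wh\psi^\dagger\psi|^2\le C\big(\zeta+p_s\sqrt r\log(2r)\big)+\epsilon
\end{equation}
(Theorem~\ref{thm:mps}). The same method recovers every MPO state of rank $r$ with squared Frobenius error $O(rp_s\log(2/p_s))+\epsilon$ (Theorem~\ref{thm:mpo}).

Two ideas are responsible. First, we maintain a candidate subspace at every cut of the train, and each copy is tested against these subspaces in order until it first fails. One outcome then informs only one cut, so the cuts share a single budget of outliers. Second, the subspaces are only ever enlarged. A corrupted estimate may add useless directions, but it cannot undo earlier progress.

Our second result explains the rate in \eqref{eq:main}. Exhaustive search achieves infidelity $O(p_s^2\log^2(2/p_s))$ from polynomially many copies, with no dependence on $r$ (Proposition~\ref{prop:stat}). In contrast, infidelity of order $\min\{1,p_s\sqrt r\}$ is unavoidable, up to logarithms, for two classes of learners (Theorem~\ref{thm:lower}). The first consists of learners whose POVMs have polynomially many outcomes, and it contains our algorithm. The second consists of statistical query (SQ) learners with unrestricted POVMs. Table~\ref{tab} collects these bounds.

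\begin{table}[!ht]
\renewcommand{\arraystretch}{1.3}
\centering
\caption{Recovery of a state in $\MPS_r$ from single-copy measurements. Here $\poly$ means polynomial in $N,d,r,1/\epsilon$. Tildes hide logarithmic factors, and the additive $\epsilon$ is omitted.}
\label{tab}
\begin{tabular}{|c||c|c|c|c|}\hline
Method & Corrupted outcomes & Copies & Time & Infidelity\\\hline\hline
Sequential \cite{Cramer,LLP,Bakshi} & $\times$ & $\poly$ & $\poly$ & $0$\\\hline
Unstructured \cite{ABCL} & $\surd$ & exponential & exponential & $\widetilde O(p_s^2)$\\\hline
Exhaustive search (Proposition~\ref{prop:stat}) & $\surd$ & $\poly$ & exponential & $\widetilde O(p_s^2)$\\\hline
Subspace growth (Theorem~\ref{thm:mps}) & $\surd$ & $\poly$ & $\poly$ & $O(p_s\sqrt r\log(2r))$\\\hline
Lower bound (Theorem~\ref{thm:lower}) & $\surd$ & \multicolumn{2}{c|}{few outcomes, or SQ} & $\widetilde\Omega(\min\{1,p_s\sqrt r\})$\\\hline
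\end{tabular}
\end{table}

\paragraph{Related works}
Efficient tomography of matrix product states goes back to \cite{Cramer,LLP}. Copy complexity bounds for MPO states in Frobenius norm appear in \cite{QinMPO}, and Riemannian optimization for this model is studied in \cite{Cai}. Agnostic tomography allows $\rho$ to lie outside the model class. Bakshi et al.\ \cite{Bakshi} gave an improper agnostic learner for matrix product states, Cedillo Vayson de Pradenne and Cotler \cite{Cotler} gave a proper one, and \cite{Caro} treats more general networks. We take the use of nested subspaces from this line of work. In the agnostic setting, all outcomes are drawn honestly from one fixed state. Our adversary can imitate a different state for each measurement, or no state at all.

The closest work on corrupted outcomes is that of Aliakbarpour, Braverman, Chia and Liu \cite{ABCL}. For density matrices of rank $k$, they show that the optimal trace distance with nonadaptive measurements is $\widetilde\Theta(p_s\sqrt k)$. The cost of their method grows with the ambient dimension $d^N$. Our Lemma~\ref{lem:est} is a variant of their estimator, and it rests on algorithmic robust statistics \cite{DKKLMS,DKP,DKbook}. Robust statistics has also been applied to agnostic tomography of product states \cite{Arulandu}. We know of no earlier polynomial-time method for general matrix product states whose error under corrupted outcomes is independent of $N$.

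Enlarging a hypothesis in response to counterexamples recalls Angluin's algorithm for automata \cite{Angluin}. Our lower bound follows the general plan of \cite{DKS}, in which outliers cancel the low-order part of a distribution. Its hard instances come from Gaussian TT sketches \cite{Cazeaux}, and we use the second moment expansion for random tensor networks \cite{Hayden}.

{\bf Notation}: We write $\dagger$ for the adjoint, $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\tr(A^\dagger B)$. Cut $k$ separates the first $k$ qudits from the others. The Schmidt rank and Schmidt coefficients of a vector at cut $k$ are the rank and singular values of the corresponding unfolding. A vector has TT ranks at most $r$ exactly when all its Schmidt ranks are at most $r$. An operator on the first $k$ qudits is extended to the others by the identity. The letters $C,c$ denote positive universal constants that may change from line to line, and $x_+=\max\{x,0\}$.

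\section{Exit Operators and Sharpness for Robust TT Tomography}

\subsection{Tensor train subspaces}

A \emph{chain} is a sequence of subspaces $V_k\subseteq(\CC^d)^{\otimes k}$ such that
\[
V_0=\CC,\qquad V_k\subseteq V_{k-1}\otimes\CC^d,\quad k=1,\dots,N .
\]
The subspaces $V_1,\dots,V_N$ may be zero. We store a chain by expressing an orthonormal basis of $V_k$ in the basis of $V_{k-1}\otimes\CC^d$. These coefficient matrices are left-orthogonal TT factors. If all dimensions are at most $K$, every vector of $V_N$ has TT ranks at most $K$.

Let $P_k$ be the orthogonal projector onto $V_k$. Let $W_k$ be the orthogonal complement of $V_k$ in $V_{k-1}\otimes\CC^d$, with projector $Q_k=P_{k-1}-P_k$. On the full space,
\begin{equation}\label{eq:resolution}
I=Q_1+\dots+Q_N+P_N
\end{equation}
is a sum of mutually orthogonal projectors. With $\rho_k$ denoting the reduced state of the first $k$ qudits, define the \emph{exit operators}
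\[
\tau_k=Q_k\rho_kQ_k,\qquad\text{so that}\qquad \sum_{k=1}^N\tr\tau_k=\tr\big((I-P_N)\rho\big)\le1 .
\]

The \emph{exit measurement} refines \eqref{eq:resolution}. For each copy, draw independent Haar-random orthonormal bases $\{w_{k,j}\}_j$ of the spaces $W_k$. The outcome $(k,j)$ corresponds to the projector $w_{k,j}w_{k,j}^\dagger$, and one further outcome corresponds to $P_N$. We say that a copy with outcome $(k,j)$ exits at cut $k$. This has probability $\tr\tau_k$.

The exit measurement has at most $NdK+1$ outcomes and is implemented with $N\poly(dK)$ gates. A register holds the coordinates in $V_{k-1}$. At step $k$, a unitary on this register and qudit $k$ changes to the basis of $V_k\oplus W_k$. We test membership in $V_k$, continue if the test succeeds, and read off $j$ otherwise.

\subsection{Robust estimation at one cut}

Suppose that a density matrix $\sigma$ on $\CC^D$ is measured in a Haar-random basis, and the basis vector $w$ is observed. We call
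\begin{equation}\label{eq:snapshot}
Z=\gamma\,ww^\dagger-I,\qquad \gamma\sim\mathrm{Gamma}(D+1,1)\ \text{independent of }w,
\end{equation}
a \emph{snapshot} of $\sigma$. Conditionally on exiting at cut $k$, a copy yields a snapshot of $\tau_k/\tr\tau_k$ on $W_k$.

\begin{lemma}[Estimation from corrupted snapshots]\label{lem:est}
There are universal constants $\alpha_0,C_1>0$ and a polynomial-time algorithm $\Est(\alpha,s)$ with the following property. Let $0<\alpha\le\alpha_0$, $\|\sigma\|_F\le s\le1$ and $\nu\in(0,1)$. Draw $n\ge C_1D^4/(\alpha^4\nu^2)$ independent snapshots of $\sigma$. With probability at least $1-\nu$, on every multiset obtained by deleting at most $\alpha n$ of them and inserting at most $\alpha n$ arbitrary Hermitian matrices, $\Est(\alpha,s)$ returns a Hermitian $\wh\sigma$ with
\[
\|\wh\sigma-\sigma\|_F\le C_1\big(\alpha\log(1/\alpha)+\sqrt{\alpha s}\big).
\]
\end{lemma}

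Appendix~\ref{app:est} contains the proof. We will only need a constant relative error. The lemma provides one when the outlier fraction is below $\|\sigma\|_F$ by a logarithmic factor. A state of rank $r$ has $\|\sigma\|_F\ge1/\sqrt r$, and this is the origin of the factor $\sqrt r$ in \eqref{eq:main}.

\subsection{Sharpness}

In \cite{QinZhu}, sharpness bounds the distance to the target by the excess loss. The next lemma plays the same role for chains, with $\sum_k\|\tau_k\|_F$ as the loss.

\begin{lemma}[Sharpness of the exit operators]\label{lem:sharp}
Consider any chain and any state $\rho$, and put $P=P_N$ and $\Delta=\sum_{k}\|\tau_k\|_F$. Every $\psi\in\MPS_r$ satisfies
\begin{align}
\tr\big((I-P)\rho\big)&\le 1-\psi^\dagger\rho\psi+\sqrt r\,\Delta,\label{eq:sharp1}\\
\|\rho^{1/2}(I-P)\psi\|^2&\le\sqrt r\,\Delta.\label{eq:sharp2}
\end{align}
If $\rho$ is an MPO of rank $r$, then
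\begin{equation}\label{eq:sharp3}
\|(I-P)\rho\|_F^2\le r\Delta .
\end{equation}
\end{lemma}

See Appendix~\ref{app:sharp} for the proof. The bounds involve neither $N$ nor the dimensions of the chain, so useless directions in the chain do no harm. It remains to make the sum $\Delta$, and not merely each of its terms, of order $p_s$.

\section{A Provably Correct Algorithm for Robust TT Tomography}

\subsection{Subspace growth method}

The subspace growth method (SGM) takes parameters $\theta\in(0,1/2]$ and $\epsilon_0\in(0,1)$. Set
\[
\Lambda=\log(2/\theta),\qquad T=\lceil5N/\epsilon_0\rceil,\qquad L=\lceil25/\theta^2\rceil,\qquad \mathcal S=\{1,\tfrac12,\tfrac14,\dots\}\cap[\theta,1].
\]
The batch size $n$ and a small universal constant $c_1$ are fixed in Appendix~\ref{app:growth}. Start from $V_1=\dots=V_N=\{0\}$ and repeat the following round $T$ times.
\begin{enumerate}
\item Apply the exit measurement of the current chain to $n$ copies.
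\item For every $k$ with $W_k\ne\{0\}$ and every $s\in\mathcal S$, run $\Est(c_1s/\Lambda,s)$ on the snapshots reported at cut $k$. Select orthonormal eigenvectors for the $L$ largest eigenvalues of the result, or a full eigenbasis if $\dim W_k<L$.
\item For all $k$ simultaneously, add the vectors selected at cut $k$ to $V_k$.
\end{enumerate}
A call that fails or exceeds its time bound selects nothing. The selected vectors lie in $V_{k-1}\otimes\CC^d$, so the result is again a chain. All its dimensions stay at most $K=TL|\mathcal S|$, whatever the adversary does.

Let $\wh V$ be the final space $V_N$ and $\wh P$ its projector. A last batch of $Tn$ copies passes through the same circuit, with the register reset to one additional basis vector whenever a copy exits. This prepares the state
\[
\wh P\rho\wh P\ \oplus\ \tr\big((I-\wh P)\rho\big)\qquad\text{on }\wh V\oplus\CC,
\]
which we measure in Haar-random bases. We run $\Est(2p_s+\epsilon_0,1)$ on these snapshots and let $\wh\rho$ be the block of the result on $\wh V$. If $2p_s+\epsilon_0>\alpha_0$, we set $\wh\rho=0$ instead. In total, $m=2Tn$.

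\begin{theorem}[Guarantee for SGM]\label{thm:growth}
SGM uses $\poly(N,d,1/\theta,1/\epsilon_0)$ copies and time. For every state $\rho$ and every adversary, both of the following hold with probability at least $0.99$.
\begin{enumerate}
\item[(a)] The chain used in one of the rounds satisfies
\[
\sum_{k=1}^N\|\tau_k\|_F\le\theta\sum_{k=1}^N\tr\tau_k+Cp_s\log(2/\theta)+2\epsilon_0 .
\]
\item[(b)] $\|\wh\rho-\wh P\rho\wh P\|_F^2\le C(p_s+\epsilon_0)$.
\end{enumerate}
\end{theorem}

We prove this in Appendix~\ref{app:growth}. The potential $\sum_k\tr(P_k\rho)$ lies in $[0,N]$ and never decreases. At each cut whose exits are not dominated by outliers, it gains a constant multiple of $\|\tau_k\|_F$. The remaining cuts are charged to the outliers, and each outlier is charged at most twice. The algorithm need not identify the round in (a), because $\wh V$ contains the space $V_N$ of every round.

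\subsection{Recovery of matrix product states}

A top eigenvector of $\wh\rho$ has TT ranks up to $K$. Reducing them by TT-SVD could multiply the error by $\sqrt{N-1}$ \cite{Oseledets}. We avoid this loss by shrinking the singular values as in Frequent Directions \cite{FD}. We make no claim of priority for this auxiliary step; see also the proper learner in \cite{Cotler}.

\begin{lemma}[Rounding with error independent of the order]\label{lem:round}
Given a vector $\phi$ in TT format and integers $R>r$, one can compute in polynomial time a vector $\chi$ with TT ranks at most $R-1$ such that
\[
\|\phi-\chi\|^2\le\frac{R}{R-r}\,\|\phi-\psi\|^2
\]
for every $\psi$ with TT ranks at most $r$.
\end{lemma}

The proof is in Appendix~\ref{app:round}. Combining SGM with this rounding gives our main result.

\begin{theorem}[Robust recovery of matrix product states]\label{thm:mps}
For every $r\ge1$ and $\epsilon\in(0,1)$, there is a learner that uses $\poly(N,d,r,1/\epsilon)$ copies and time and has the following property. Suppose that $\psi^\dagger\rho\psi\ge1-\zeta$ for some $\psi\in\MPS_r$, and that an adversary alters at most a fraction $p_s$ of the outcomes. With probability at least $0.99$, the learner returns $\wh\psi\in\MPS_{2r-1}$ with
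\[
1-|\wh\psi^\dagger\psi|^2\le C\big(\zeta+p_s\sqrt r\log(2r)\big)+\epsilon .
\]
\end{theorem}

Appendix~\ref{app:recovery} gives the proof. The learner need not know $\zeta$. This parameter covers the randomly prepared outlier states discussed in \cite{QinZhu}, which may occur together with the corrupted outcomes. Taking $R=r+1$ in Lemma~\ref{lem:round} yields an output in $\MPS_r$ itself, at the price of a further factor $O(r)$ in the error.

\subsection{Matrix product operators and arbitrary states}

Since Theorem~\ref{thm:growth} assumes nothing about $\rho$, it also applies far from pure states.

\begin{theorem}[Robust recovery of mixed states]\label{thm:mpo}
For every $r\ge1$ and $\eps\in(0,1)$, SGM with suitable parameters uses $\poly(N,d,r,1/\epsilon)$ copies and time, and the following hold with probability at least $0.99$.
\begin{enumerate}
\item[(a)] If $\rho$ is an MPO of rank $r$, then $\|\wh\rho-\rho\|_F^2\le Crp_s\log(2/p_s)+\epsilon$.
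\item[(b)] For an arbitrary state $\rho$, a top unit eigenvector $\phi\in\wh V$ of $\wh\rho$ satisfies
\[
\phi^\dagger\rho\phi\ge\max_{\psi\in\MPS_r}\psi^\dagger\rho\psi-C\big(\sqrt r\,p_s\log(2/p_s)\big)^{1/2}-\epsilon .
\]
\end{enumerate}
\end{theorem}

This is also proved in Appendix~\ref{app:recovery}. Both outputs are in TT format with polynomial ranks; if $\wh V=\{0\}$, any product state serves as $\phi$. Part (a) uses the same error measure as \cite{QinMPO}. It is informative when the purity $\tr\rho^2$ exceeds the right-hand side.

\section{Limits of Efficient Robust Recovery}

We first record what is possible without any restriction on computation.

\begin{proposition}[Statistical rate]\label{prop:stat}
Let $\rho=\psi\psi^\dagger$ with $\psi\in\MPS_r$. From $\poly(N,d,r,1/\epsilon)$ nonadaptive single-copy measurements with a fraction $p_s$ of outliers, exhaustive search returns $\wh\psi\in\MPS_r$ with $1-|\wh\psi^\dagger\psi|^2\le Cp_s^2\log^2(2/p_s)+\epsilon$, with probability at least $0.99$.
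\end{proposition}

The proof, a standard covering argument, is in Appendix~\ref{app:stat}. This estimator uses measurements with $d^N$ outcomes and evaluates exponentially many statistics of them. We show that limiting either resource changes the rate. For a budget $B$, consider two classes of learners. Both may be adaptive and randomized, and both may use unlimited computation.
\begin{itemize}
\item A \emph{$B$-outcome learner} uses at most $B$ copies, and each of its POVMs has at most $B$ outcomes. The POVMs may act jointly on all $N$ qudits.
\item A \emph{$B$-query learner} works in the SQ model \cite{Kearns}. For each POVM $\mathcal M$, with any finite number of outcomes, the adversary fixes in advance a distribution $p'_{\mathcal M}$ within total variation distance $p_s$ of the true outcome distribution. The learner submits at most $B$ pairs $(\mathcal M,h)$, where $h$ maps outcomes to $[-1,1]$. Each time it receives $\E_{p'_{\mathcal M}}h$ up to an error $1/B$.
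\end{itemize}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d=2$, $p_s\in(0,1/2)$ and $B\ge\max\{r,1/p_s\}$. Suppose that $r\ge C\log^4B$ and $N\ge C\log^3B$. For every $B$-outcome learner and every $B$-query learner, there are a state $\rho=\psi\psi^\dagger$ with $\psi\in\MPS_r$ and an adversary such that, with probability at least $2/3$, the unit vector $\wh\psi$ returned by the learner satisfies
\[
1-|\wh\psi^\dagger\psi|^2\ge c\min\Big\{1,\frac{p_s\sqrt r}{\log^3B}\Big\}.
\]
\end{theorem}

Appendix~\ref{app:lower} contains the proof. The learner of Theorem~\ref{thm:mps} is a $B$-outcome learner with polynomial $B$. In the stated range, its error is therefore optimal in that class up to logarithmic factors. Moreover, both classes suffer constant infidelity as soon as $p_s\ge\log^3B/\sqrt r$. For polynomial $B$ and $r=N^{\Omega(1)}$, this fraction tends to zero, and so does the error in Proposition~\ref{prop:stat}. Theorem~\ref{thm:lower} is unconditional for the two classes. For arbitrary polynomial-time learners it is evidence of hardness, not a proof.

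\section{Conclusion}

Matrix product states and MPO states can be recovered in polynomial time from adversarially corrupted outcomes, with error independent of the number of qudits. For matrix product states, the quantity that limits the learners studied here is the TT rank: their tolerable outlier fraction is about $1/\sqrt r$.

Several questions remain. Our polynomial bounds have high degree, and we have not attempted a practical implementation. Our measurements are adaptive, and we do not know whether a nonadaptive scheme can achieve \eqref{eq:main} in polynomial time. The logarithmic gap between Theorems~\ref{thm:mps} and~\ref{thm:lower}, and the optimal dependence on $r$ for MPO states, are also open.

\appendix

\section{Technical tools used in proofs}

Let $0<\beta<1/2$ and $\delta\ge\beta$. A finite multiset $S$ in a real Euclidean space is \emph{$(\beta,\delta)$-stable} about $\mu$ if every $S'\subseteq S$ with $|S'|\ge(1-\beta)|S|$ and every unit vector $v$ satisfy
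\[
\Big|\frac1{|S'|}\sum_{x\in S'}\langle v,x-\mu\rangle\Big|\le\delta,\qquad
\Big|\frac1{|S'|}\sum_{x\in S'}\langle v,x-\mu\rangle^2-1\Big|\le\frac{\delta^2}{\beta}.
\]

\begin{lemma}[Robust mean estimation by filtering \cite{DKP,DKbook}]\label{lem:filter}
There are a universal constant $C_0$ and a polynomial-time algorithm with the following property. Its input is a sufficiently small $\alpha>0$, a number $\delta$, and a multiset $S$. If $S$ contains a subset of size at least $(1-\alpha)|S|$ that is $(C_0\alpha,\delta)$-stable about $\mu$, then its output $\wh\mu$ satisfies $\|\wh\mu-\mu\|\le C_0\delta$.
\end{lemma}

A standard complex Gaussian vector $g$ is normalized so that $\E gg^\dagger=I$. For Hermitian $H$, Bernstein's inequality \cite{Vershynin} gives
\begin{equation}\label{eq:bernstein}
\PP\big(|g^\dagger Hg-\tr H|>t\|H\|_F\big)\le2e^{-ct},\qquad t\ge0 .
\end{equation}

\begin{lemma}[Moments of a snapshot]\label{lem:moments}
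If $Z$ is a snapshot of $\sigma$, then $\E Z=\sigma$. Every Hermitian $H$ with $\|H\|_F=1$ satisfies
\[
\big|\E\langle H,Z-\sigma\rangle^2-1\big|\le2\|\sigma\|_F,\qquad \PP\big(|\langle H,Z-\sigma\rangle|>t\big)\le Ce^{-ct}.
\]
\end{lemma}

\begin{proof}
Give the observed vector $w$ a uniformly random phase. It then has density $Dw^\dagger\sigma w$ with respect to the uniform measure on the sphere. Hence $g=\sqrt\gamma\,w$ has density $g^\dagger\sigma g$ with respect to the standard complex Gaussian measure, and $\langle H,Z\rangle=g^\dagger Hg-\tr H$. Wick's formula yields
\[
\E\langle H,Z\rangle=\tr(H\sigma),\qquad \E\langle H,Z\rangle^2=1+2\tr(H^2\sigma).
\]
Both $\tr(H^2\sigma)$ and $(\tr H\sigma)^2$ lie in $[0,\|\sigma\|_F]$, which gives the variance bound. The density $g^\dagger\sigma g$ has Gaussian second moment $1+\tr\sigma^2\le2$. The tail bound now follows from \eqref{eq:bernstein} and the Cauchy--Schwarz inequality.
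\end{proof}

\section{Proof of Lemma~\ref{lem:est}}\label{app:est}

\begin{proof}
We work in the $D^2$-dimensional real space of Hermitian matrices. Put $\beta=(C_0+1)\alpha$ and $X_i=Z_i-\sigma$. By Lemma~\ref{lem:moments}, $\E\|X_i\|_F^4\le CD^4$. The same lemma provides $\ell=C\log(1/\beta)$ such that $\E(|\langle H,X_i\rangle|-\ell)_+^2\le\beta^2$ for every unit $H$.

Let $f$ be one of the functions $t$, $t^2$ and $(|t|-\ell)_+^2$. Each vanishes at zero and is $(1+2\|X_i\|_F)$-Lipschitz on $|t|\le\|X_i\|_F$. Symmetrization with Rademacher signs $\varepsilon_i$ and the contraction principle \cite{LT} give
\[
\E\sup_{\|H\|_F=1}\Big|\frac1n\sum_if(\langle H,X_i\rangle)-\E f(\langle H,X_1\rangle)\Big|
\le\frac4n\E\Big\|\sum_i\varepsilon_i(1+2\|X_i\|_F)X_i\Big\|_F\le\frac{CD^2}{\sqrt n}.
\]
By Markov's inequality, all three suprema are at most $\beta^2$ with probability at least $1-\nu$. Assume that this event occurs.

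Let $E$ be a set of at most $\beta n$ indices and let $H$ be a unit matrix. From $t^2\le2\ell^2+2(|t|-\ell)_+^2$, followed by Cauchy--Schwarz, we get
\[
\frac1n\sum_{i\in E}\langle H,X_i\rangle^2\le2\beta\ell^2+4\beta^2\le C\beta\log^2\frac1\beta,\qquad
\frac1n\Big|\sum_{i\in E}\langle H,X_i\rangle\Big|\le C\beta\log\frac1\beta .
\]
Thus, outside $E$, the average of $\langle H,X_i\rangle$ is $O(\beta\log(1/\beta))$. The average of its square is $1+O(s+\beta\log^2(1/\beta))$. The clean snapshots are therefore $(\beta,\delta)$-stable about $\sigma$, with $\delta=C(\beta\log(1/\beta)+\sqrt{\beta s})$.

After at most $\alpha n$ deletions, the surviving snapshots are $(C_0\alpha,\delta)$-stable, because $(1-C_0\alpha)(1-\alpha)\ge1-\beta$. After at most $\alpha n$ insertions, they form a fraction at least $1-\alpha$ of the multiset. We take $\Est(\alpha,s)$ to be the algorithm of Lemma~\ref{lem:filter} with these values of $\alpha$ and $\delta$.
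\end{proof}

\section{Proof of Lemma~\ref{lem:sharp}}\label{app:sharp}

\begin{proof}
Since $Q_k$ acts on the first $k$ qudits, $Q_k\psi$ has Schmidt rank at most $r$ at cut $k$. Let $\Pi_k$ project onto the span of its left Schmidt vectors. This span is a subspace of $W_k$ of dimension at most $r$. By \eqref{eq:resolution}, $\Pi=\sum_k\Pi_k$ is a projector on the full space, and
\[
\Pi\preceq I-P,\qquad \Pi\psi=\sum_kQ_k\psi=(I-P)\psi,\qquad
\tr(\Pi\rho)=\sum_k\tr(\Pi_k\tau_k)\le\sqrt r\,\Delta .
\]
The projector $I-P-\Pi$ annihilates $\psi$, so $I-P-\Pi\preceq I-\psi\psi^\dagger$. Taking the trace against $\rho$ proves \eqref{eq:sharp1}. The vector $u=(I-P)\psi$ lies in the range of $\Pi$ and has norm at most one. Hence $u^\dagger\rho u\le\tr(\Pi\rho)$, which proves \eqref{eq:sharp2}.

Now let $\rho$ be an MPO of rank $r$. Across cut $k$ we can write $Q_k\rho=\sum_{j}\lambda_jE_j\otimes F_j$ with at most $r$ terms, where the families $\{E_j\}$ and $\{F_j\}$ are Frobenius-orthonormal. By Cauchy--Schwarz,
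\[
|\lambda_j|^2=\big|\tr\big((E_j^\dagger Q_k\otimes F_j^\dagger)\rho\big)\big|^2
\le\|(I\otimes F_j)\rho^{1/2}\|_F^2\,\|(E_j^\dagger Q_k\otimes I)\rho^{1/2}\|_F^2
\le\tr(E_j^\dagger\tau_kE_j)\le\|\tau_k\|.
\]
Therefore $\|(I-P)\rho\|_F^2=\sum_k\|Q_k\rho\|_F^2\le r\sum_k\|\tau_k\|\le r\Delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:growth}}\label{app:growth}

We first show that a rough estimate of a state reveals part of its support.

\begin{lemma}\label{lem:top}
Let $\sigma$ be a density matrix with $f=\|\sigma\|_F\ge\theta$, and let $\wh\sigma$ be Hermitian with $\|\wh\sigma-\sigma\|_F\le f/4$. The projector $\Pi$ onto the top $L=\lceil25/\theta^2\rceil$ eigenvectors of $\wh\sigma$ satisfies $\tr(\Pi\sigma)\ge2f/5$.
\end{lemma}

\begin{proof}
We have $\|\wh\sigma\|_F\le5f/4$. Every eigenvalue after the first $L$ is therefore at most $5f/(4\sqrt L)\le f^2/4$. Hence $\wh\sigma\preceq(5f/4)\Pi+(f^2/4)I$, and
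\[
\tfrac34f^2\le\tr(\wh\sigma\sigma)\le\tfrac54f\tr(\Pi\sigma)+\tfrac14f^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
\emph{Parameters.} For $s\in\mathcal S$ and $\alpha=c_1s/\Lambda$, we have $\Lambda\ge1$ and $\log(1/\alpha)\le(2+\log(1/c_1))\Lambda$. We can thus fix a universal $c_1\le\alpha_0$ such that
\begin{equation}\label{eq:c1}
C_1\big(\alpha\log(1/\alpha)+\sqrt{\alpha s}\big)\le s/8 .
\end{equation}
Set
\[
\nu=\frac1{100(2TN+1)},\qquad n_0=\frac{(C_1+2)(dK)^4}{\nu^2\min\{c_1\theta/\Lambda,\epsilon_0\}^4},\qquad n=\Big\lceil\frac{2Nn_0}{\epsilon_0}\Big\rceil .
\]
Every call to $\Est$ takes place in dimension at most $dK$, so all resources are polynomial.

\emph{The good event.} Fix a round and condition on everything before it. The chain is then fixed, and the true outcomes are independent. Write $e_k=\tr\tau_k$ and $f_k=\|\tau_k\|_F$, and let $n_k$ be the true number of exits at cut $k$. For the analysis, draw the variables $\gamma$ in \eqref{eq:snapshot} in advance for every copy and every cut.

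Call $k$ \emph{relevant} if $e_k\ge\epsilon_0/N$ and $f_k\ge\theta e_k$. For relevant $k$, let $s_k\in\mathcal S$ satisfy $s_k/2<f_k/e_k\le s_k$. Chebyshev's inequality gives $n_k\ge ne_k/2\ge n_0$ except with probability $\nu$. Given $n_k$, the true snapshots at cut $k$ are independent snapshots of $\tau_k/e_k$. So the conclusion of Lemma~\ref{lem:est} holds for $\Est(c_1s_k/\Lambda,s_k)$, except with a further probability $\nu$.

With probability at least $0.99$, these events hold for all rounds and all relevant cuts, and the conclusion of Lemma~\ref{lem:est} holds for the last batch. Assume this from now on.

\emph{Progress.} In a given round, let $b_k$ count the altered outcomes whose true or reported value is an exit at cut $k$. Call a relevant cut \emph{reliable} if
\[
f_k\ge\frac{2\Lambda}{c_1}\cdot\frac{b_k}{n}.
\]
For a reliable cut, $b_k/n_k\le c_1f_k/(\Lambda e_k)\le c_1s_k/\Lambda$. By \eqref{eq:c1}, the call with parameter $s_k$ estimates $\tau_k/e_k$ within $s_k/8\le f_k/(4e_k)$. Lemma~\ref{lem:top} shows that the vectors selected by this call increase $\tr(P_k\rho)$ by at least $2f_k/5$.

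The quantity $\sum_k\tr(P_k\rho)$ lies in $[0,N]$, and none of its terms ever decreases. Consequently,
\begin{equation}\label{eq:potential}
\sum_{\text{rounds}}\ \sum_{k\text{ reliable}}f_k\le\frac{5N}2 .
\end{equation}

\emph{A good round.} The adversary alters at most $2p_sTn$ outcomes. Hence at least $T/2$ rounds contain at most $4p_sn$ alterations. In each of these rounds, $\sum_kb_k\le8p_sn$, since an alteration is counted at no more than two cuts. By \eqref{eq:potential}, one of these rounds also satisfies $\sum_{k\text{ reliable}}f_k\le5N/T\le\epsilon_0$.

In that round, every cut that is not reliable satisfies $f_k\le e_k<\epsilon_0/N$, or $f_k<\theta e_k$, or $f_k<2\Lambda b_k/(c_1n)$. Summing over all cuts gives
\[
\sum_kf_k\le2\epsilon_0+\theta\sum_ke_k+\frac{16}{c_1}p_s\Lambda,
\]
which is (a).

\emph{The last batch.} It contains half of all copies, so at most a fraction $2p_s$ of it is altered. If $\alpha=2p_s+\epsilon_0\le\alpha_0$, Lemma~\ref{lem:est} gives error $O(\sqrt\alpha)$, and passing to a block does not increase the error. Otherwise (b) holds because $\|\wh P\rho\wh P\|_F\le1$.
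\end{proof}

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}

\begin{proof}
Put $\phi_0=\phi$. For $k=1,\dots,N-1$, let $s_1\ge s_2\ge\cdots$ be the Schmidt coefficients of $\phi_{k-1}$ at cut $k$, padded with zeros, and let $u_j$ be its left Schmidt vectors. Define
\[
\delta_k=s_R^2,\qquad E_k=\sum_{j:\,s_j^2>\delta_k}\sqrt{1-\delta_k/s_j^2}\;u_ju_j^\dagger,\qquad F_k=(I-E_k^2)^{1/2},\qquad \phi_k=E_k\phi_{k-1}.
\]
Let $E=E_{N-1}\cdots E_1$ and $\chi=E^\dagger E\phi=E_1\cdots E_{N-1}\phi_{N-1}$.

The operator $E_k$ has rank at most $R-1$ on the first $k$ qudits, and $E_1,\dots,E_{k-1}$ act on the same side of cut $k$. Thus $\chi$ has TT ranks at most $R-1$. The ranges of the $E_k$ are nested as in a chain. So $\phi_{N-1}$ is computed by one TT-SVD sweep with shrunken singular values, and $\chi$ is obtained by inserting the diagonal matrices of the $E_k$ between its factors.

Let $G_k=F_kE_{k-1}\cdots E_1$. Telescoping gives $\sum_k\|G_kx\|^2=\|x\|^2-\|Ex\|^2$ for every $x$. At cut $k$, the vector $G_k\phi$ has Schmidt coefficients $\min\{s_j,\sqrt{\delta_k}\}$, and the first $R$ of them equal $\sqrt{\delta_k}$. The vector $G_k\psi$ has Schmidt rank at most $r$ there. By the Eckart--Young theorem,
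\[
\|G_k(\phi-\psi)\|^2\ge\|G_k\phi\|^2-r\delta_k\ge(1-r/R)\|G_k\phi\|^2 .
\]
Summing over $k$ yields $\|\phi\|^2-\|E\phi\|^2\le\frac R{R-r}\|\phi-\psi\|^2$. Finally, $0\preceq I-E^\dagger E\preceq I$, so
\[
\|\phi-\chi\|^2=\|(I-E^\dagger E)\phi\|^2\le\|\phi\|^2-\|E\phi\|^2 .\qedhere
\]
\end{proof}

\section{Proofs of Theorems~\ref{thm:mps} and~\ref{thm:mpo}}\label{app:recovery}

Assume the conclusions of Theorem~\ref{thm:growth}. Let $P=P_N$ and $\Delta=\sum_k\|\tau_k\|_F$ refer to the chain in part (a). We have $P\preceq\wh P$ and $\|\rho-\wh P\rho\wh P\|_F^2\le2\|(I-\wh P)\rho\|_F^2$. Together with part (b), this gives
\begin{equation}\label{eq:final}
\|\wh\rho-\rho\|_F^2\le C(p_s+\epsilon_0)+4\|(I-P)\rho\|_F^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:mps}]
Run SGM with $\theta=1/(2\sqrt r)$ and $\epsilon_0=c\epsilon/\sqrt r$. Put
\[
e=\tr\big((I-P)\rho\big),\qquad \eta=\zeta+p_s\sqrt r\log(2r)+\sqrt r\,\epsilon_0 .
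\]
By \eqref{eq:sharp1} and Theorem~\ref{thm:growth}(a), we have $e\le\zeta+\sqrt r\,\Delta\le e/2+C\eta$. Hence $e\le C\eta$. Also $\|(I-P)\rho\|_F^2\le e$, since $\rho^2\preceq\rho$, and $\|\rho-\psi\psi^\dagger\|_F^2\le2\zeta$. So \eqref{eq:final} gives
\[
\|\wh\rho-\psi\psi^\dagger\|_F^2\le C\eta .
\]

We may assume that $\eta$ is below a small constant, as otherwise any output satisfies the claim. Then $\wh\rho$ has a positive eigenvalue. Its top unit eigenvector $\phi$ lies in $\wh V$ and minimizes $\|\wh\rho-xx^\dagger\|_F$ over unit vectors $x$. Consequently,
\[
2\big(1-|\phi^\dagger\psi|^2\big)=\|\phi\phi^\dagger-\psi\psi^\dagger\|_F^2\le4\|\wh\rho-\psi\psi^\dagger\|_F^2\le C\eta .
\]
After adjusting the phase of $\psi$, we get $\|\phi-\psi\|^2\le C\eta$. Lemma~\ref{lem:round} with $R=2r$ produces $\chi$ with $\|\chi-\psi\|^2\le C\eta$. The output $\wh\psi=\chi/\|\chi\|$ satisfies $1-|\wh\psi^\dagger\psi|^2\le\|\chi-\psi\|^2$. Choosing $c$ small completes the proof.
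\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mpo}]
Run SGM with $\epsilon_0=c\epsilon^2/r$ and $\theta=\max\{p_s,\epsilon_0\}$. Since $\sum_k\tr\tau_k\le1$, Theorem~\ref{thm:growth}(a) gives
\[
\Delta\le Cp_s\log(2/p_s)+3\epsilon_0 .
\]
Part (a) follows from \eqref{eq:sharp3} and \eqref{eq:final}.

For part (b), let $\psi\in\MPS_r$. The vector $P\psi$ lies in $\wh V$ and has norm at most one. By \eqref{eq:sharp2},
\[
\|\wh P\rho\wh P\|\ge\|\rho^{1/2}P\psi\|^2\ge\psi^\dagger\rho\psi-2(\sqrt r\,\Delta)^{1/2}.
\]
On the other hand, $\phi^\dagger\rho\phi\ge\|\wh P\rho\wh P\|-2\|\wh\rho-\wh P\rho\wh P\|_F$. Theorem~\ref{thm:growth}(b) bounds the last term.
\end{proof}

\section{Proof of Proposition~\ref{prop:stat}}\label{app:stat}

\begin{proof}
Put $\epsilon_0=c\sqrt\epsilon$. Covering each left-orthogonal factor to accuracy $\epsilon_0/N$ in spectral norm gives an $\epsilon_0$-net $\mathcal N\subseteq\MPS_r$ with $\log|\mathcal N|\le CNdr^2\log(2N/\epsilon_0)$. Take snapshots $Z_1,\dots,Z_m$ of $\rho$ on the full space.

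Let $H$ range over the nonzero differences $xx^\dagger-yy^\dagger$ with $x,y\in\mathcal N$, scaled to unit Frobenius norm. Let $a_H$ be the average of the reported values $\langle H,Z_i\rangle$ after clipping to $[-\ell,\ell]$, where $\ell=C\log(2/(p_s+\epsilon_0))$. By Lemma~\ref{lem:moments}, clipping changes the mean by at most $p_s+\epsilon_0$. The outliers change the average by at most $2\ell p_s$. If $m\ge C\ell^2\log|\mathcal N|/\epsilon_0^2$, Hoeffding's inequality bounds all sampling errors by $\epsilon_0$ with probability $0.99$. Then
\[
\max_H|a_H-\tr(H\rho)|\le Cp_s\log(2/p_s)+2\epsilon_0 .
\]

Output the $\wh\psi\in\mathcal N$ that minimizes $\max_H|a_H-\wh\psi^\dagger H\wh\psi|$. Let $x\in\mathcal N$ be nearest to $\psi$. Testing the matrix $H$ defined by the pair $(\wh\psi,x)$ gives $\|\wh\psi\wh\psi^\dagger-xx^\dagger\|_F\le C(p_s\log(2/p_s)+\epsilon_0)$, and the claim follows.
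\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We hide a random TT vector inside the state. Its effect on any measurement splits into a part that the adversary can cancel cheaply and a part that any fixed statistic misses. In this appendix, put
\[
\delta=(2400B^2)^{-2},\qquad J=\lceil\log_2(1/\delta)\rceil,\qquad n=8J^3,\qquad D=2^n,
\]
and let $q$ be the largest power of two not exceeding $r-1$. Then $J=\Theta(\log B)$ and $r/4\le q\le2^J$. The hypotheses let us assume that $N\ge n+1$ and that $q/J^4$ exceeds a large constant.

\subsection{A random tensor train}

Let $G_1\in\CC^{q\times2}$ and $G_2,\dots,G_n\in\CC^{q\times2q}$ have independent centered complex Gaussian entries of variance $1/q$. Define $S_1=G_1$, $S_j=G_j(S_{j-1}\otimes I_2)$, and $S=S_n\in\CC^{q\times D}$. With an independent standard complex Gaussian $g\in\CC^q$, let
\[
\phi=S^\dagger g/\sqrt D .
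\]
This vector has TT ranks at most $q$, and $\E\phi\phi^\dagger=I/D$. For a density matrix $\sigma$ on $n$ qubits, write $Y(\sigma)=D\phi^\dagger\sigma\phi$, so that $\E Y(\sigma)=1$.

Let $\mathsf F$ denote the swap of two tensor copies of a space. Wick's formula gives
\[
\E(gg^\dagger)^{\otimes2}=I+\mathsf F,\qquad \E\,(G_j^\dagger)^{\otimes2}\,\mathsf F^b\,G_j^{\otimes2}=\mathsf F^b+q^{-1}\mathsf F^{1-b}\quad(b=0,1).
\]
Applying the second identity for $j=n,\dots,1$, we obtain
\begin{equation}\label{eq:wick}
\E(\phi\phi^\dagger)^{\otimes2}=\frac1{D^2}\sum_{b\in\{0,1\}^{n+1}}q^{-|\{j\le n:\,b_j\ne b_{j+1}\}|}\ \mathsf F^{b_1}\otimes\dots\otimes\mathsf F^{b_n},
\end{equation}
where the $j$th factor acts on the two copies of qubit $j$. The weights in the sum total $2(1+1/q)^n\le6$. We use three consequences.
\begin{enumerate}
\item[(M1)] $\E Y(\sigma)^2\le6$ for every density matrix $\sigma$.
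\item[(M2)] $\operatorname{Var}\|\phi\|^2\le4n/q+1/D$. Indeed, the two constant strings contribute $1$ and $1/D$ to $\E\|\phi\|^4$, and the other weights total at most $4n/q$.
\item[(M3)] Let $U$ range over tensor products of Pauli matrices, and let $|U|$ count the nonidentity factors. The variables $\phi^\dagger U\phi$ are orthogonal in $L^2$, and $\E(\phi^\dagger U\phi)^2\le6\cdot2^{-|U|}$. Indeed, when \eqref{eq:wick} is paired with $U\otimes U'$, qubit $j$ contributes $\tr(U_j)\tr(U_j')/4$ or $\tr(U_jU_j')/4$.
\end{enumerate}

Call a density matrix \emph{flat} if it is maximally mixed on some set of $\log_2q$ qubits, tensored with a pure state on the others.

\begin{lemma}\label{lem:flat}
Let $\kappa=CJ^3/\sqrt q$ for a sufficiently large constant $C$. Every flat $\sigma$ satisfies $\PP(|Y(\sigma)-1|>\kappa)\le\delta$.
\end{lemma}

\begin{proof}
Fix a unit vector $x$, and compute $Sx$ by applying $G_1,\dots,G_n$ in turn. Given the earlier steps, each step multiplies the squared norm by a convex combination of variables distributed as $\gamma/q$, where $\gamma\sim\mathrm{Gamma}(q,1)$. The coefficients are the normalized squared Schmidt coefficients of the current vector.

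For integers $t$ with $1\le|t|\le q/2$, the map $u\mapsto u^t$ is convex on $(0,\infty)$, and $\E(\gamma/q)^t\le e^{2t^2/q}$. Hence $\E\|Sx\|^{2t}\le e^{2nt^2/q}$. Markov's inequality with $t=\pm\lceil\sqrt{qJ/n}\,\rceil$ gives
\[
\PP\big(|\log\|Sx\|^2|>\kappa_0\big)\le2e^{-8J},\qquad \kappa_0=16\sqrt{nJ/q}\le1 .
\]

Write $\sigma=q^{-1}\sum_{i=1}^qx_ix_i^\dagger$ with orthonormal $x_i$. Apply the last bound to each $x_i$ and to each $(x_i+\omega x_j)/\sqrt2$ with $i\ne j$ and $\omega^4=1$. By polarization, except with probability $10q^2e^{-8J}\le\delta/2$, the Gram matrix of the vectors $Sx_i$ differs from the identity by $O(\kappa_0)$ in every entry. On that event, $H=S\sigma S^\dagger$ satisfies
\[
|\tr H-1|\le C\kappa_0,\qquad \|H\|_F^2\le C(1/q+\kappa_0^2)\le C\kappa_0^2 .
\]
Since $Y(\sigma)=g^\dagger Hg$, inequality \eqref{eq:bernstein} gives $|Y(\sigma)-1|\le CJ\kappa_0$, except with a further probability $\delta/2$. Finally, $J\kappa_0=O(J^3/\sqrt q)$.
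\end{proof}

\subsection{Isolating the low-order part}

Let $\mathcal I=[0,1-J^{-2}]$. By the extremal property of the Chebyshev polynomial $T_J$, every real polynomial $f$ of degree at most $J$ satisfies
\[
|f(1)|\le T_J\Big(\frac{1+J^{-2}}{1-J^{-2}}\Big)\max_{\mathcal I}|f|\le\Big(\frac{J+1}{J-1}\Big)^J\max_{\mathcal I}|f|\le9\max_{\mathcal I}|f| .
\]
The Hahn--Banach and Riesz theorems then give a signed measure $\mu$ on $\mathcal I$ such that $|\mu|(\mathcal I)\le9$ and $\int\lambda^k\,d\mu(\lambda)=1$ for $k=0,\dots,J$.

Let $\mathcal D_\lambda$ be the channel that independently replaces each qubit by $I/2$ with probability $1-\lambda$. It is self-adjoint, and $\mathcal D_\lambda(U)=\lambda^{|U|}U$. Put $\mathcal L=\int\mathcal D_\lambda\,d\mu(\lambda)$, and define
\[
\ell(\sigma)=D\tr\big(\sigma\,\mathcal L(\phi\phi^\dagger)\big)-1,\qquad \Xi=\phi\phi^\dagger-\mathcal L(\phi\phi^\dagger).
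\]
Note that $\tr\Xi=0$.

\begin{lemma}\label{lem:split}
For every density matrix $\sigma$ and every Hermitian $H$ with $\|H\|\le1$,
\[
\E\big(|\ell(\sigma)|-9\kappa\big)_+\le45\sqrt\delta,\qquad \E|\tr(H\Xi)|\le25\sqrt\delta .
\]
\end{lemma}

\begin{proof}
For $\lambda\in\mathcal I$, the number of replaced qubits has mean at least $n/J^2=8J$. By the Chernoff bound, it is less than $\log_2q$ with probability at most $e^{-J}\le\delta$. So $\mathcal D_\lambda(\sigma)$ is a convex combination of flat states and of one other state, whose weight is at most $\delta$.

For a flat state, Lemma~\ref{lem:flat} and (M1) give $\E(|Y-1|-\kappa)_+\le\sqrt{6\delta}$. For any state, $\E|Y-1|\le2$. Convexity now yields
\[
\E\big(|Y(\mathcal D_\lambda(\sigma))-1|-\kappa\big)_+\le5\sqrt\delta .
\]
Since $\ell(\sigma)=\int(Y(\mathcal D_\lambda(\sigma))-1)\,d\mu(\lambda)$, integrating against $|\mu|$ proves the first bound.

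For the second, expand $H=\sum_Uh_UU$. Then $\sum_Uh_U^2=\|H\|_F^2/D\le1$, and
\[
\tr(H\Xi)=\sum_{|U|>J}h_U\Big(1-\int\lambda^{|U|}d\mu(\lambda)\Big)\phi^\dagger U\phi .
\]
The factors in parentheses have modulus at most $10$. By (M3), the second moment of the sum is at most $600\cdot2^{-J}\le600\delta$.
\end{proof}

\subsection{The adversary}

Let $a$ be the all-zero basis vector of $N$ qubits. Identify $\CC^D$ with the subspace in which the first qubit equals $1$, the next $n$ qubits are arbitrary, and the rest equal $0$. Define
\[
w=\min\Big\{1,\frac{p_s}{360\kappa}\Big\},\qquad z=1+w\|\phi\|^2,\qquad \psi=\frac{a+\sqrt w\,\phi}{\sqrt z}.
\]
Since $a\perp\phi$ and $q+1\le r$, we have $\psi\in\MPS_r$.

Fix a POVM $\mathcal M=\{A_j\}$. Write the compression of $A_j$ to $\CC^D$ as $Du_j\sigma_j$, where $\sigma_j$ is a density matrix and $(u_j)$ is a probability vector. The true outcome probabilities $p_j=\psi^\dagger A_j\psi$ satisfy
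\begin{equation}\label{eq:born}
zp_j=a^\dagger A_ja+wu_j\big(1+\ell(\sigma_j)\big)+\xi_j,\qquad
\xi_j=2\sqrt w\operatorname{Re}(a^\dagger A_j\phi)+w\tr(A_j\Xi),
\end{equation}
and $\sum_j\xi_j=0$. Let $\bar\ell_j$ be $\ell(\sigma_j)$ clipped to $[-9\kappa,9\kappa]$. Set
\[
v_j=wu_j(9\kappa-\bar\ell_j)\ge0,\qquad p'_j=\frac{zp_j+v_j}{z+\sum_iv_i}.
\]
The adversary produces $p'$ by replacing each outcome with a draw proportional to $(v_j)$, independently with probability
\begin{equation}\label{eq:rate}
\frac{\sum_iv_i}{z+\sum_iv_i}\le18\kappa w\le\frac{p_s}{20}.
\end{equation}

We compare $p'$ with the reference distribution
\[
p^0_j=\frac{a^\dagger A_ja+w(1+9\kappa)u_j}{z_0},\qquad z_0=1+w(1+9\kappa),
\]
which does not depend on $\phi$. Put $\varrho_j=wu_j(\ell(\sigma_j)-\bar\ell_j)$. By \eqref{eq:born}, $zp_j+v_j=z_0p_j^0+\xi_j+\varrho_j$. These numbers sum to $z_0+\sum_j\varrho_j=z+\sum_jv_j\ge1$. Every function $h$ with $|h|\le1$ therefore satisfies
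\[
\big|\E_{p'}h-\E_{p^0}h\big|\le\Big|\sum_jh_j\xi_j\Big|+2\sum_j|\varrho_j| .
\]
The operator $H=\sum_jh_jA_j$ has norm at most one, so $\E|a^\dagger H\phi|\le D^{-1/2}\le\sqrt\delta$. Combining this with Lemma~\ref{lem:split}, we find that for every fixed pair $(\mathcal M,h)$,
\begin{equation}\label{eq:indist}
\E_\phi\big|\E_{p'}h-\E_{p^0}h\big|\le(2+25+90)\sqrt\delta\le\frac1{20B^2}.
\end{equation}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In a \emph{reference run}, answer the learner according to $p^0$: by samples for a $B$-outcome learner, and by exact expectations for a $B$-query learner. The POVMs, queries and output of this run are independent of $\phi$. We claim that the real run can be coupled to agree with it with probability at least $0.9$.

Consider first a $B$-query learner. By \eqref{eq:rate}, the distributions $p'$ are admissible. By \eqref{eq:indist} and Markov's inequality, each reference answer is within $1/B$ of $\E_{p'}h$, except with probability $1/(20B)$. The oracle returns the reference answer whenever it is valid. The two runs then agree except with probability $1/20$.

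Next consider a $B$-outcome learner. Applying \eqref{eq:indist} to the indicator of each outcome shows that, for each of its POVMs, the expected total variation distance between $p'$ and $p^0$ is at most $1/(20B)$. Summing over the at most $B$ POVMs of the reference run, we can couple the two runs to agree except with probability $1/20$. The adversary stops if a replacement would exceed its budget $p_sm$. By \eqref{eq:rate} and Markov's inequality, this happens with probability at most $1/20$. The claim follows.

Let $\wh\psi$ be the output of the reference run. By independence, $\E|\wh\psi^\dagger\phi|^2\le1/D$. Since $w\ge c/(BJ^3)$ and $D=2^{8J^3}$, we have $|\wh\psi^\dagger\phi|\le w/20$ except with probability $1/20$. By (M2), $\|\phi\|^2\ge1/2$ except with probability $1/20$. On these two events,
\[
|\wh\psi^\dagger\psi|^2\le\frac{(1+w/20)^2}{1+w/2}\le1-\frac w4 .
\]
Thus the real output has infidelity at least $w/4$ with probability at least $0.8$ over $\phi$ and the experiment. By averaging, the same holds for some fixed $\phi$. Finally, $w\ge c\min\{1,p_s\sqrt r/\log^3B\}$.
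\end{proof}

\end{document}
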